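\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\def\Proof{\noindent{\bf Proof:\ \ }}
\def\eps{\epsilon}

\begin{document}

\title{Near-Optimal Graph-TSP Tours from\\ Spanning Trees with Few Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hamiltonian path in a 2-connected graph on $n$ vertices can be turned
into a TSP tour of length at most $4n/3$. Iwata, Newman and Ravi studied
extensions of this bound to spanning trees with few leaves. We ask how
close to an {\em optimal} tour such a tree can take us.

Given a connected unweighted graph and a spanning tree with $k$ leaves, we
find in polynomial time a tour of length at most
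$\OPT+O(n/\log(2n/k)+n/\log\log n)$. The approximation ratio is therefore
$1+o(1)$ when we are given a Hamiltonian path, or any spanning tree with
$o(n)$ leaves. If the tree exists but is not given, we can still compute the
optimal length to the same accuracy.

The range $k=o(n)$ is best possible unless $\mathrm{P}=\mathrm{NP}$. There
is a constant $\alpha>0$ such that, for every fixed $\delta\in(0,1]$, it is
NP-hard to achieve the ratio $1+\alpha\sqrt{\delta}$ when a spanning tree
with at most $\delta n$ leaves is given.
\end{abstract}

\section{Introduction}

An instance of graph-TSP is a connected, undirected, unweighted graph
$G=(V,E)$ with $n\geq 2$ vertices. A {\em tour} is a multiset of edges that
connects all of $V$ and gives every vertex even degree. Its length is its
number of edges, counted with multiplicity. We write $\OPT$ for the minimum
length of a tour, so that $n\leq\OPT\leq 2n-2$. This paper is about how well
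$\OPT$ can be approximated with the help of a spanning tree that has few
leaves.

\subsection{Background}

For general graphs, the ratio $3/2$ of Christofides~\cite{Chr76} was
improved by Oveis Gharan, Saberi and Singh~\cite{OSS11}, by M\"omke and
Svensson~\cite{MS11}, by Mucha~\cite{Muc12}, and by Seb\H{o} and
Vygen~\cite{SV14}, who reached $7/5$. Gupta, Sohrabi and Tun\c{c}el recently
obtained $89/64$~\cite{GST26}. The problem is APX-hard, even on cubic
graphs~\cite{KS15}.

Gupta~\cite{Gup11} proved that a 2-connected graph with a Hamiltonian path
has a tour of length at most $4n/3$. Iwata, Newman and Ravi~\cite{INR14}
derived this from a cycle through the odd-degree vertices of a spanning
tree, and they raised the question of trees with $k$ leaves. They obtained
the bound $4n/3$ when the graph is $2(k-1)$-connected. Using~\cite{MS11},
they also obtained $4n/3+2k/3$ for depth-first-search trees of 2-connected
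graphs. Feige, Ravi and Singh~\cite{FRS14} used covers by few paths to find
tours of length $(1+O(1/\sqrt d))n$ in $d$-regular graphs.

These last results compare the tour with $n$, and for that comparison the
constant $4/3$ cannot be lowered. Two triangles joined by three long paths
of equal length form a graph with a Hamiltonian path and $\OPT=4n/3-O(1)$.
The standard LP relaxation has value $n$ on this graph, so it does not offer
a better lower bound. An exact algorithm is also out of reach:
Papadimitriou and Steiglitz showed that deciding Hamiltonicity remains
NP-complete when a Hamiltonian path is supplied~\cite{PS77}. To our
knowledge, no approximation ratio below $4/3$ was known for graphs given
with a Hamiltonian path.

\section{Hub Decompositions}

Our lower bound and our tours both come from cutting $G$ into parts that
interact only through parities. Fix a root $r\in V$, a partition of $E$ into
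nonempty sets called {\em pieces}, and a set $F\subseteq E$. The vertices of
a piece are the ends of its edges. A vertex is a {\em terminal} if it is the
root or belongs to more than one piece. The other vertices of a piece $P$
are its {\em inner} vertices, and we denote their set by $I(P)$. Since $G$
is connected, every vertex of a piece is joined to a terminal within that
piece.

\begin{definition}
A {\em hub} is a maximal set of terminals lying in one component of $(V,F)$.
The root, the pieces and $F$ form a {\em hub decomposition} if every piece
meets at most two hubs. A piece is a {\em lobe} if it meets one hub and a
{\em link} if it meets two.
\end{definition}

We will want $F$ to be small, the hubs to be few, and every link to have
bounded size. Lobes may be arbitrarily large and complicated.

\subsection{Our Approach}

At a cost of $2|F|$, we may treat each hub as a single vertex. If there are
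few hubs, we can also afford to connect them to each other at the end. All
that matters about a link is then whether the tour passes through it an even
or an odd number of times. We solve both cases by exhaustive search, and we
choose the parities of all links together by a matching computation.

We cannot hope to solve the lobes in this way. However, every closed walk
has even degree at the only hub of a lobe, so a lobe leaves no parity to
choose. This is where the spanning tree is used. If it has few leaves, then
its edges in the lobes already have the right parity at almost every inner
vertex, and their number is close to the trivial lower bound.

Several ingredients have precedents. Cutting breadth-first layers at a
well-chosen offset is due to Baker~\cite{Bak94}. Contracting a small edge
set and paying for it twice is the basis of Klein's scheme for planar
TSP~\cite{Kle08}. Chepoi and Dragan~\cite{CD00} group the vertices of a
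layer by their connections through higher layers, as we do. The closest work
in spirit is on the path version of TSP. There, Traub and Vygen~\cite{TV18}
and Traub, Vygen and Zenklusen~\cite{TVZ19} use the fact that an expensive
parity correction forces many thin cuts. Their dynamic programs handle a
bounded number of prescribed odd-degree vertices and pass the remaining
subproblems to a constant-factor algorithm. Our trees may have almost
linearly many odd-degree vertices, and the tree itself solves what remains.

\subsection{Overview of our Results}

Section~\ref{sec:tours} derives a lower bound on $\OPT$ from a hub
decomposition, and uses a spanning tree to construct a tour of nearly that
length. Section~\ref{sec:decomp} shows that every connected graph has a
suitable decomposition. Section~\ref{sec:leaves} combines the two. Given a
spanning tree with at most $\delta n$ leaves, for fixed $\delta\in(0,1]$, we
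obtain the ratio $1+O(1/\log(2/\delta))$ in polynomial time. Given a
Hamiltonian path, we obtain an efficient polynomial-time approximation
scheme. The lower bound is computed without the tree.
Section~\ref{sec:hard} proves that the ratio $1+\alpha\sqrt\delta$ is
NP-hard to achieve, for an absolute constant $\alpha>0$.
Section~\ref{sec:discussion} examines our assumptions and the gap between
the two bounds.

\section{TSP Tours from Hub Decompositions}\label{sec:tours}

Fix a hub decomposition. A {\em cover} of a piece $P$ is a multiset $Q$ of
edges of $P$ in which every vertex of $I(P)$ has even degree and is joined
by a path to a terminal. The degree of $Q$ at a hub is the sum of its
degrees at the terminals of that hub. If $P$ is a lobe, this degree is even.
If $P$ is a link, the degrees at its two hubs have the same parity, which we
call the parity of $Q$.

For a link $P$ and $i\in\{0,1\}$, let $w_i(P)$ be the minimum size of a
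cover of parity $i$, or $\infty$ if there is none. Two copies of $P$ form a
cover, so $w_0(P)$ is finite. An assignment $\pi$ of parities to the links
is {\em even} if every hub meets an even number of links with $\pi(P)=1$.
Define
\begin{equation}\label{eq:lambda}
\Lambda \;=\; \sum_{\text{lobes }P}|I(P)|\;+\;
\min_{\pi\text{ even}}\ \sum_{\text{links }P}w_{\pi(P)}(P).
\end{equation}

\begin{theorem}\label{thm:tours}
Suppose we are given a hub decomposition with $g$ hubs, in which every link
has at most $\mu$ vertices and every vertex is within distance $\rho$ of a
terminal. Then $\Lambda\leq\OPT$, and $\Lambda$ can be computed in time
$3^{\mu^2}n^{O(1)}$. If we are also given a spanning tree with $k$ leaves,
then in the same time we can find a tour of length at most
\[
\Lambda+3|F|+2(g-1)+2\rho k .
\]
\end{theorem}

\Proof The restriction of a tour to a piece is a cover of that piece. A
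cover of a lobe $P$ has at least $|I(P)|$ edges, since it joins every inner
vertex to a terminal. The tour has even degree at each hub, and each lobe
contributes an even amount to that degree. Hence the parities that the tour
induces on the links form an even assignment. This proves
$\Lambda\leq\OPT$.

A minimum cover of a given parity uses no edge more than twice, so we can
find $w_0(P)$, $w_1(P)$ and the corresponding covers by trying at most
$3^{\mu^2}$ multisets. Form a multigraph whose vertices are the hubs, with
an edge of weight $w_1(P)-w_0(P)$ for each link with $w_1(P)<\infty$. The
minimization in (\ref{eq:lambda}) asks for a minimum-weight edge set with
all degrees even. This is a minimum-weight $\emptyset$-join problem, which
is solvable in polynomial time for weights of arbitrary sign~\cite{EJ73};
see also \cite[Chapter 29]{Sch03}.

Now let $T$ be the spanning tree, and let $T_0$ be the set of its edges that
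lie in lobes. We claim that
\begin{equation}\label{eq:tree}
|T_0|\;\leq\;\sum_{\text{lobes }P}|I(P)|+|F|.
\end{equation}
In each lobe $P$, choose $|I(P)|$ edges that join every inner vertex to a
terminal. Together with $F$, these edges connect all the vertices of $P$,
because the terminals of $P$ lie in one hub. If we delete $T_0$ from $T$ and
add $F$ and all the chosen edges, we therefore still have a connected
spanning subgraph. It has at least $|T|$ edges, which gives (\ref{eq:tree}).

We build the tour in four steps.
\begin{itemize}
\item[(i)] Take an optimal $\pi$ in (\ref{eq:lambda}), and a minimum cover
of parity $\pi(P)$ in each link $P$.

\item[(ii)] Add $T_0$. For every inner vertex of a lobe that has odd degree
in $T$, add a shortest path from it to the set of terminals. This path stays
in the lobe, since only its last vertex is a terminal. A tree with $k$
leaves has at most $k-2$ vertices of degree three or more, so these paths
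have at most $2\rho k$ edges in total. Every inner vertex of a lobe now has
even degree, and $T_0$ joins it to a terminal. Thus we have a cover of every
piece.

\item[(iii)] At this point only terminals can have odd degree. Since $\pi$
is even, each hub contains an even number of odd-degree vertices. Hence some
$J\subseteq F$ has exactly these vertices as its odd-degree vertices. Add
one copy of $J$ and two copies of $F\setminus J$. Now all degrees are even,
and each component contains a whole hub.

\item[(iv)] Connect the components with at most $g-1$ doubled edges.
\end{itemize}
By (\ref{eq:tree}), the first two steps use at most $\Lambda+|F|+2\rho k$
edges. The last two use at most $2|F|+2(g-1)$. \qed

\section{Finding a Hub Decomposition}\label{sec:decomp}

The next theorem involves no spanning tree and holds for every connected
graph.

\begin{theorem}\label{thm:decomp}
For every integer $p\geq1$, we can find in time $2^{O(p)}n^{O(1)}$ a hub
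decomposition of $G$ such that
\begin{itemize}
\item[(i)] $|F|\leq 13n/p$;
\item[(ii)] there are at most $n/p+1$ hubs;
\item[(iii)] every link has at most $p^22^p$ vertices;
\item[(iv)] every vertex is within distance $p2^p$ of a terminal.
\end{itemize}
\end{theorem}

We construct one decomposition for each scale
$\ell\in\{p,2p,4p,\ldots,2^{p-1}p\}$ and each offset
$s\in\{0,\ldots,\ell-1\}$. All of them will satisfy (ii)--(iv), and (i) will
hold on average.

\subsection{The Pieces}

Choose any root $r$. The {\em height} of a vertex is its distance from $r$.
For each integer $h$, let $L_h$ be the set of vertices of height $h$, which
may be empty. Let $G[h,h']$ be the subgraph induced by
$L_h\cup\cdots\cup L_{h'}$. For every vertex other than $r$, fix a neighbor
in the layer below it. Following these neighbors gives the {\em descending
path} from a vertex.

The {\em foot} of a component $M$ of $G[h,h']$ is the set of its vertices in
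$L_{\max(h,0)}$. The descending path from any vertex of $M$ reaches the foot
without leaving $M$. In particular, if $h\leq 0$ there is at most one
component, and its foot is $\{r\}$.

Call an integer $h$ a {\em cut height} if $h\equiv s\pmod{\ell}$. For a cut
height $h$, we call $G[h,h+\ell]$ a {\em band} and $G[h,h+2\ell]$ a {\em
double band}. Bands and double bands with different values of $h$ are
regarded as different, as are their components. A component of the band
$G[h,h+\ell]$ is {\em tall} if it meets $L_{h+\ell}$.

We assign each edge $e$ to a component of a double band. Let $h$ be the cut
height for which the smaller of the heights of the ends of $e$ lies in
$[h,h+\ell)$. Then $e$ lies in a component $K$ of $G[h,h+\ell]$.
\begin{itemize}
\item If $K$ is tall, assign $e$ to the component of $G[h,h+2\ell]$ that
contains $K$.
\item Otherwise, assign $e$ to the component of $G[h-\ell,h+\ell]$ that
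contains $K$.
\end{itemize}
The edges assigned to a component $M$, if there are any, form the piece
$P_M$. If $M$ is a component of $G[h,h+2\ell]$, its {\em branches} are the
tall components of $G[h+\ell,h+2\ell]$ contained in $M$.

\begin{lemma}\label{lem:terminals}
Every vertex belongs to at most two pieces. Every terminal other than $r$
lies in the foot of a tall component of a band $G[h,h+\ell]$ with $h\geq0$.
Every terminal of $P_M$ lies in the foot of $M$ or in the foot of a branch
of $M$.
\end{lemma}

\Proof Suppose the height of $v$ lies strictly between consecutive cut
heights $h$ and $h+\ell$. Then all edges at $v$ have the same $h$ and $K$ in
the rule above, so they lie in one piece.

Suppose instead that the height of $v$ is a cut height $h$. The component of
$G[h-\ell,h]$ containing $v$ is tall. Hence all edges from $v$ to $L_{h-1}$
are assigned to the component $M^-$ of $G[h-\ell,h+\ell]$ containing $v$.
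Let $K$ be the component of $G[h,h+\ell]$ containing $v$. If $K$ is not
tall, the remaining edges at $v$ are also assigned to $M^-$. If $K$ is tall,
they are assigned to the component $M^+$ of $G[h,h+2\ell]$ containing $v$.
In that case $v$ lies in the foot of $M^+$ and in the foot of $K$, which is
a branch of $M^-$.

Finally, if $r$ belongs to $P_M$, then the foot of $M$ is $\{r\}$. \qed

\subsection{The Hubs}

The set $F$ is the union of three sets.

\paragraph{Connecting each foot.}
For $h,j\geq0$, let $\Pi_h(j)$ be the partition of $L_h$ given by the
components of $G[h,h+j]$, and let $\Pi_h(-1)$ be the partition into
singletons. These partitions become coarser as $j$ grows. Put
$d_h(j)=|\Pi_h(j-1)|-|\Pi_h(j)|$. Then
\begin{equation}\label{eq:merges}
\sum_{h\geq0}\sum_{j\geq0}d_h(j)\;\leq\;\sum_{h\geq 0}|L_h|\;=\;n .
\end{equation}
An edge of $G[h,h+j]$, together with the descending paths from its two ends
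to $L_h$, forms a walk of length at most $2j+1$ between vertices of $L_h$.
Applying this to the successive edges of a path in $G[h,h+j]$ shows that any
two vertices in one class of $\Pi_h(j)$ are joined by a chain of such walks.
So $d_h(j)$ of these walks suffice to merge the classes of $\Pi_h(j-1)$ into
those of $\Pi_h(j)$.

Let $F_1$ consist of the edges of the walks chosen in this way, for all cut
heights $h\geq0$ and all $0\leq j\leq2\ell$. Then
\begin{equation}\label{eq:F1}
|F_1|\;\leq\;\sum_{\text{cut heights }h\geq 0}\ \sum_{j=0}^{2\ell}(2j+1)\,d_h(j).
\end{equation}
The foot of any component of a band or double band lies in a single
component of $(V,F_1)$.

\paragraph{Connecting all branches but one.}
Let $M$ be a component of a double band that has at least one branch. For
each branch of $M$ except one, put into $F_2$ a descending path from the
foot of the branch to the foot of $M$. Each such path has at most $\ell$
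edges.

Let $N_t(j)$ be the number of components of $G[t-j,t]$ that meet $L_t$. In
the double band $G[t-2\ell,t]$ there are $N_t(\ell)$ branches in all, and
exactly $N_t(2\ell)$ components have a branch. Therefore
\begin{equation}\label{eq:F2}
|F_2|\;\leq\;\ell\sum_{\text{cut heights }t}\bigl(N_t(\ell)-N_t(2\ell)\bigr).
\end{equation}

\paragraph{Turning large pieces into lobes.}
If $P_M$ has more than $p\ell$ vertices and $M$ has a branch, put into $F_3$
such a descending path for the remaining branch as well. By
Lemma~\ref{lem:terminals}, there are at most $2n/(p\ell)$ pieces of this
size. Hence $|F_3|\leq 2n/p$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:decomp}:\ \ }
Let $F=F_1\cup F_2\cup F_3$. By Lemma~\ref{lem:terminals} and the
construction, every piece meets at most two hubs, and a piece with more than
$p\ell$ vertices meets only one. So we have a hub decomposition that
satisfies (iii).

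A tall component of a band $G[h,h+\ell]$ with $h\geq0$ has a vertex in each
of $L_h,\ldots,L_{h+\ell-1}$. There are therefore at most $n/\ell\leq n/p$
such components. By Lemma~\ref{lem:terminals}, their feet contain all
terminals except possibly $r$. Each foot meets at most one hub, which gives
(ii).

Suppose that the descending path from some vertex meets no terminal within
$2\ell$ steps. Then it has at least $2\ell+1$ edges, and its first $2\ell+1$
edges lie in one piece. This is impossible, since a piece lies in a double
band. As $2\ell\leq p2^p$, we obtain (iv).

For (i), choose the scale $\ell$ uniformly at random, and then the offset
$s$. Given $\ell$, each integer is a cut height with probability $1/\ell$.
Fix $j$. If $\ell_0$ is the smallest scale with $2\ell_0\geq j$, then
\[
\sum_{\ell:\,2\ell\geq j}\frac{2j+1}{\ell}\;\leq\;
\frac{2(4\ell_0+1)}{\ell_0}\;\leq\;10 ,
\]
and if there is no such scale the sum is empty. By (\ref{eq:merges}) and
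(\ref{eq:F1}), the expected size of $F_1$ is at most $10n/p$. By
(\ref{eq:F2}), the expected size of $F_2$ is at most
\[
\frac1p\sum_t\sum_{\ell}\bigl(N_t(\ell)-N_t(2\ell)\bigr)
\;\leq\;\frac1p\sum_t N_t(p)\;\leq\;\frac1p\sum_t|L_t|\;=\;\frac np ,
\]
since the sum over the scales telescopes. Thus some pair $(\ell,s)$ has
$|F|\leq13n/p$. There are fewer than $p2^p$ pairs, and we try them all.
\qed

\section{Graphs Containing a Spanning Tree with Few Leaves}\label{sec:leaves}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
For every connected graph $G$ and every integer $p\geq1$, we can compute a
number $\Lambda_p\leq\OPT$ in time $2^{2^{O(p)}}n^{O(1)}$. If $G$ has a
spanning tree with $k$ leaves, then it has a tour of length at most
\[
\Lambda_p+\frac{41n}{p}+p2^{p+1}k .
\]
Given the tree, we can find such a tour within the same time bound.
\end{theorem}

\Proof Apply Theorem~\ref{thm:tours} to the decomposition from
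Theorem~\ref{thm:decomp}. Here $3|F|+2(g-1)\leq41n/p$, and we may take
$\mu=p^22^p$ and $\rho=p2^p$. \qed

\begin{corollary}\label{cor:delta}
For every fixed $\delta\in(0,1]$, graph-TSP can be approximated in
polynomial time within a factor $1+O(1/\log(2/\delta))$ when a spanning tree
with at most $\delta n$ leaves is given.
\end{corollary}

\Proof Take $p=\lceil\frac12\log_2(2/\delta)\rceil$. Then $41/p$ and
$p2^{p+1}\delta=O(\sqrt\delta\log(2/\delta))$ are both
$O(1/\log(2/\delta))$. Since $\OPT\geq n$, the ratio follows. \qed

Letting $p$ grow slowly with $n$ gives a single polynomial-time algorithm
for all $k$.

\begin{corollary}\label{cor:poly}
In polynomial time we can compute from $G$ alone a number
$\Lambda^*\leq\OPT$ with the following property. If $G$ has a spanning tree
with $k$ leaves, then it has a tour of length at most
\[
\Lambda^*+O\!\left(\frac{n}{\log(2n/k)}+\frac{n}{\log\log n}\right),
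\]
and given the tree we can find such a tour in polynomial time. For $k=o(n)$,
the error term is $o(n)$.
\end{corollary}

\Proof We may assume that $n$ is large. There is an integer
$p_0=\Theta(\log\log n)$ such that the algorithm of Theorem~\ref{thm:main}
takes polynomial time for all $p\leq p_0$. Let
$\Lambda^*=\max_{p\leq p_0}\Lambda_p$. For the tour, take
$p=\min\{p_0,\lceil\frac12\log_2(2n/k)\rceil\}$ and estimate the error as in
Corollary~\ref{cor:delta}. \qed

Any partition of $V$ into $k$ paths extends to a spanning tree with at most
$2k$ leaves. So we also obtain the ratio $1+o(1)$ when we are given a
2-factor with $o(n)$ cycles, or a simple cycle that misses $o(n)$ vertices.

\subsection{The Case of a Hamiltonian Path}

\begin{corollary}\label{cor:ham}
Let $0<\eps\leq1$, and suppose that $G$ has a Hamiltonian path. In time
$2^{2^{O(1/\eps)}}n^{O(1)}$ we can compute a number between $(1-\eps)\OPT$
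and $\OPT$. Given the path, we can find a tour of length at most
$(1+\eps)\OPT$ within the same time bound.
\end{corollary}

\Proof Let $p=\lceil82/\eps\rceil$ and $k=2$. If $p2^{p+2}\leq\eps n/2$,
then the error in Theorem~\ref{thm:main} is at most $\eps n\leq\eps\,\OPT$.
Otherwise $n\leq2^{O(1/\eps)}$, and we find an optimal tour by trying all
orders of the vertices. \qed

By the result of~\cite{PS77} quoted above, the running time cannot be made
polynomial in both $n$ and $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$.

\section{Tradeoff Between the Number of Leaves and the Approximation
Ratio}\label{sec:hard}

The bound $4n/3+2k/3$ of~\cite{INR14} charges a constant for each leaf. One
might hope for a guarantee of $\OPT+\eps n+Ck$ for every $\eps>0$, with $C$
independent of $\eps$. Unless $\mathrm{P}=\mathrm{NP}$, the next theorem
rules this out, since $\sqrt\delta$ is much larger than $\delta$ when
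$\delta$ is small. It also shows that the condition $k=o(n)$ cannot be
relaxed to $k\leq\delta n$.

\begin{theorem}\label{thm:hard}
There is a constant $\alpha>0$ such that, for every fixed $\delta\in(0,1]$,
it is NP-hard to approximate $\OPT$ within a factor $1+\alpha\sqrt\delta$ in
connected graphs given together with a spanning tree with at most $\delta n$
leaves.
\end{theorem}

As in other hardness proofs for TSP, such as~\cite{KS15}, we start from
linear equations modulo 2. We need the following standard form of
H{\aa}stad's theorem.

\begin{lemma}\label{lem:lin}
There are constants $B$ and $\gamma\in(0,1)$ such that the following holds
for every $\eta>0$. Consider systems of $m$ linear equations modulo 2, in
which every equation has two or three distinct variables and every variable
occurs in at least one and at most $B$ equations. It is NP-hard to
distinguish systems for which some assignment violates at most $\eta m$
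equations from those for which every assignment violates at least $\gamma m$
equations.
\end{lemma}

\Proof We may assume that $\eta$ is small. H{\aa}stad~\cite{Has01} proved
that, for systems of $m_0$ equations with three variables each, it is
NP-hard to distinguish whether the minimum number of violated equations is
at most $\eta m_0$ or at least $(1/2-\eta)m_0\geq m_0/4$.

We apply the expander replacement of Papadimitriou and
Yannakakis~\cite{PY91}. Give each occurrence of a variable its own copy. On
the copies of each variable, place a multigraph of maximum degree at most
$D$ in which every set $S$ of at most half the vertices is left by at least
$|S|$ edges. Such multigraphs can be constructed in polynomial time for an
absolute constant $D$. Add an equality for each edge. Resetting all copies
of a variable to their majority value does not increase the number of
violated equations, so the minimum is unchanged. Since
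$m_0\leq m\leq(1+3D/2)m_0$, we can take $B=D+1$ and $\gamma=1/(4+6D)$. \qed

\subsection{The Construction}

Fix such a system and an integer $R\geq2$. We build a graph with
$\Theta(R^2m)$ vertices. Every assignment will give a partition of its
vertices into $O(m)$ paths, but a tour will have to pay about $R$ for each
violated equation.

Let $\lambda=10R(B+1)$. A {\em ladder} consists of two paths
$a_1\cdots a_\lambda$ and $b_1\cdots b_\lambda$, called {\em rails}, and a
path $a_\tau c_\tau b_\tau$ for each $\tau$, called {\em rung} $\tau$. This
is a long version of the familiar exclusive-or gadget for Hamiltonicity;
see~\cite{GJT76}. We call the pair of edges
$\{a_\tau a_{\tau+1},b_\tau b_{\tau+1}\}$ {\em section} $\tau$. For
$\sigma\in\{0,1\}$, {\em zigzag} $\sigma$ is the Hamiltonian path of the
ladder formed by all rungs, the edges $a_\tau a_{\tau+1}$ with $\sigma+\tau$
even, and the edges $b_\tau b_{\tau+1}$ with $\sigma+\tau$ odd.

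The graph $G$ is built as follows.
\begin{itemize}
\item[(i)] Take a ladder $H_{x,i}$ for every variable $x$ and every
$i\in\{1,\ldots,R\}$. Arrange all the ladders in a cyclic order. Join
$a_\lambda$ and $b_\lambda$ of each ladder to both $a_1$ and $b_1$ of the
next.

\item[(ii)] If the $q$th occurrence of $x$ is in equation $e$, choose a
position $t(e,x)\in\{10Rq,\,10Rq+1\}$. Make these choices so that
$\sum_{x\in e}t(e,x)$ is congruent modulo 2 to the right-hand side of $e$.
For each $i$, subdivide the edge $a_ta_{t+1}$ of $H_{x,i}$, where
$t=t(e,x)$, by a new vertex $u_{e,x,i}$. We count this vertex as part of
$H_{x,i}$.

\item[(iii)] Add a vertex $z$, and a vertex $y_e$ for each equation $e$. For
each $x\in e$, add the path $z,u_{e,x,1},\ldots,u_{e,x,R},y_e$, which we
call the {\em thread} of $(e,x)$.
\end{itemize}
The graph is connected. By the choice of positions, an assignment $\sigma$
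satisfies $e$ if and only if
\begin{equation}\label{eq:sat}
\sum_{x\in e}\bigl(\sigma(x)+t(e,x)\bigr)\equiv0\pmod 2 .
\end{equation}
The number of variables is between $m/B$ and $3m$, and each variable
contributes $3\lambda R$ rung vertices. There are at most $3Rm+m+1$ other
vertices. Hence
\begin{equation}\label{eq:size}
30R^2m\;\leq\; n\;\leq\;95(B+1)R^2m .
\end{equation}

\begin{lemma}\label{lem:yes}
A spanning tree of $G$ with at most $12m$ leaves can be found in polynomial
time. If some assignment violates at most $\eta m$ equations, then
$\OPT\leq n+5m+2\eta Rm$.
\end{lemma}

\Proof Let $\sigma$ be any assignment. Take zigzag $\sigma(x)$ in every
ladder $H_{x,i}$, and join the zigzags into one cycle $Z$. Call the thread
of $(e,x)$ {\em active} if $\sigma(x)+t(e,x)$ is odd. The vertices missed by
$Z$ are $z$, the vertices $y_e$, and the internal vertices of the active
threads. So $V$ is partitioned into at most $4m+2$ paths, some of them
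single vertices. These extend to a spanning tree with at most
$8m+4\leq12m$ leaves. For the first claim we may use the all-zero
assignment.

Now let $\sigma$ violate at most $\eta m$ equations. The cycle $Z$ and the
active threads have at most $(n-m-1)+3m$ edges. By (\ref{eq:sat}), the
vertex $y_e$ has odd degree in their union exactly when $e$ is violated. For
each violated equation, add a copy of one of its threads, at a cost of
$R+1\leq2R$. All vertices other than $z$ now have even degree, and hence so
does $z$. There are at most $m+2$ components, which we connect with at most
$m+1$ doubled edges. The resulting tour has length at most
$n+4m+1+2\eta Rm$. \qed

\subsection{Assignments from Short Tours}

\begin{lemma}\label{lem:no}
If every assignment violates at least $\gamma m$ equations, then
$\OPT\geq n+(R-1)\gamma m/(B+3)$.
\end{lemma}

\Proof Fix a tour. Call a vertex {\em good} if it has degree two in the
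tour, and {\em bad} otherwise. A bad vertex has degree at least four, so the
length of the tour is at least $n$ plus the number of bad vertices. Since
the tour is connected, it uses no edge between two good vertices twice. In
particular, if the three vertices of a rung are good, then each of its two
edges is used exactly once. We make two further observations.

\begin{itemize}
\item[(A)] {\em Suppose that rungs $\tau$, $\tau+1$ and $\tau+2$ of a ladder
consist of good vertices, and that no edge between them is subdivided. Then
the tour has exactly one edge in each of sections $\tau$ and $\tau+1$.}

Each of $a_{\tau+1}$ and $b_{\tau+1}$ has exactly one rail edge in the tour,
so the two sections contain two tour edges in total. If these were in the
same section, they would form a 6-cycle of good vertices with two of the
rungs. That cycle would be a component of the tour, which is impossible.

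\item[(B)] {\em Suppose that all vertices of $H_{x,i}$ are good. Then there
is a value $\sigma_i(x)\in\{0,1\}$ such that, for every equation $e$
containing $x$, the tour has two thread edges at $u_{e,x,i}$ (counted with
multiplicity) if $\sigma_i(x)+t(e,x)$ is odd, and none otherwise.}

Each $b_\tau$ with $1<\tau<\lambda$ has exactly one rail edge in the tour.
So there is a value $\sigma_i(x)$ for which every edge $b_\tau b_{\tau+1}$
has multiplicity $(\sigma_i(x)+\tau)\bmod 2$. Write $t=t(e,x)$,
$u=u_{e,x,i}$ and $\theta=(\sigma_i(x)+t)\bmod2$. Apply (A) to rungs
$t-2,t-1,t$ and to rungs $t+1,t+2,t+3$. It shows that $a_{t-1}a_t$ and
$a_{t+1}a_{t+2}$ have multiplicity $\theta$. Hence $a_tu$ and $ua_{t+1}$
have multiplicity $1-\theta$, and this leaves $2\theta$ thread edges at $u$.
\end{itemize}
If $H_{x,i}$ contains a bad vertex, set $\sigma_i(x)=0$. We now have one
assignment $\sigma_i$ for each $i$.

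For an equation $e$ and $2\leq i\leq R$, call the pair $(e,i)$ {\em spoiled}
if, for some $x\in e$, there is a bad vertex
\begin{itemize}
\item[(a)] in the ladder $H_{x,i}$; or
\item[(b)] among the two neighbors of $u_{e,x,i}$ on its thread; or
\item[(c)] in rung $\tau$, $\tau+1$ or $\tau+2$ of some ladder $H_{x,j}$,
where $\tau=t(e,x)-3i$ or $\tau=t(e,x)+3i$.
\end{itemize}
A bad vertex spoils at most $B$ pairs through (a). It spoils at most two
through (b); note that $z$ plays no part here, because $i\geq2$. It spoils
at most one through (c), because within a ladder the triples of rungs for
different pairs $(e,i)$ are disjoint. So each bad vertex spoils at most
$B+3$ pairs.

We claim that if $(e,i)$ is not spoiled, then $\sigma_i$ satisfies $e$. Let
$W$ consist of $y_e$ and, for every $x\in e$ and every $j$ with
$i\leq j\leq R$, the vertex $u_{e,x,j}$ and the rungs $\tau$ of $H_{x,j}$
with
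\[
t(e,x)-3i\;<\;\tau\;\leq\; t(e,x)+3i .
\]
Two kinds of edges leave $W$. First, there are sections $t(e,x)-3i$ and
$t(e,x)+3i$ of each of these ladders. By (A), each such section contains
exactly one tour edge, so together they contain an even number. Second,
there is the thread edge $u_{e,x,i-1}u_{e,x,i}$ for each $x\in e$. Neither
thread edge at $u_{e,x,i}$ is used twice, since their ends are good. By (B),
this edge therefore has multiplicity $(\sigma_i(x)+t(e,x))\bmod2$. A tour
crosses every cut an even number of times, so (\ref{eq:sat}) holds for
$\sigma_i$. This proves the claim.

Each of $\sigma_2,\ldots,\sigma_R$ violates at least $\gamma m$ equations.
Thus at least $(R-1)\gamma m$ pairs are spoiled, and at least
$(R-1)\gamma m/(B+3)$ vertices are bad. \qed

\noindent{\bf Proof of Theorem~\ref{thm:hard}:\ \ }
Put
\[
\kappa=\frac{\gamma}{8(B+3)},\qquad \eta=\frac\kappa2,\qquad
R=\left\lceil\frac{5}{\kappa\sqrt\delta}\right\rceil
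\leq\frac{6}{\kappa\sqrt\delta},
\]
and apply the construction to a system from Lemma~\ref{lem:lin}. By
(\ref{eq:size}), the tree from Lemma~\ref{lem:yes} has at most
$12m\leq n/R^2\leq\delta n$ leaves. In the first case of
Lemma~\ref{lem:lin}, Lemma~\ref{lem:yes} gives $\OPT\leq n+2\kappa Rm$. In
the second case, Lemma~\ref{lem:no} gives $\OPT\geq n+4\kappa Rm$. Since
$2\kappa Rm\leq n$, the ratio of these bounds is at least
\[
1+\frac{\kappa Rm}{n}\;\geq\;1+\frac{\kappa}{95(B+1)R}\;\geq\;
1+\frac{\kappa^2}{570(B+1)}\sqrt\delta .
\]
We may therefore take $\alpha=\kappa^2/(600(B+1))$. \qed

\section{Discussion}\label{sec:discussion}

Our algorithms need the spanning tree to construct a tour, although they do
not need it to estimate the optimal length. This difference is unavoidable.
For some $\eps>0$, it is NP-hard to find a tour of length at most
$(1+\eps)n$ in a graph that is promised to be Hamiltonian. This follows from
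the hardness of TSP with distances one and two on instances of optimum
$n$~\cite{PY93,KMR97}. So on graphs that are only promised to have a
Hamiltonian path, the optimal length can be approximated arbitrarily well,
while finding a nearly optimal tour is NP-hard.

Unit edge lengths are also needed for the range $k=o(n)$. A metric instance
on $N$ points can be padded with $N^2$ points along a very short segment
attached at one of the original points. The optimum barely changes, and the
new instance has a minimum spanning tree with $O(\sqrt n)$ leaves. Unit
lengths enter our proof in step (iv) of Theorem~\ref{thm:tours}, for
example, where joining two components costs only two.

We have not determined the exact tradeoff. Assuming
$\mathrm{P}\neq\mathrm{NP}$, the best polynomial-time ratio given a spanning
tree with at most $\delta n$ leaves lies between $1+\Omega(\sqrt\delta)$ and
$1+O(1/\log(2/\delta))$. The logarithm comes from the search through $p$
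scales in Theorem~\ref{thm:decomp}. Is there a constant $c>0$ for which the
ratio $1+O(\delta^c)$ can be achieved?

\end{document}
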